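# Generalization Limits of Simulated Annealing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulated annealing trains a model with noisy gradient dynamics whose temperature changes over time. Existing generalization bounds that allow a changing temperature depend on the running time or on the complexity of the model, while the dimension-free bounds that hold at all times assume a fixed temperature. We characterize the worst-case generalization gap of annealed Langevin dynamics on bounded non-convex losses. It is governed by the sample size $n$, the largest inverse temperature $\beta$, and the *total cooling* $\Gamma$, which sums all increases of the inverse temperature. For schedules made of $O(\Gamma)$ monotone convex or concave pieces, we prove that replacing one example changes the output law by $O(\beta\sqrt\Gamma/n)$ in total variation. The bound involves no running time, dimension, Lipschitz constant or mixing assumption. We then show that the worst-case gap over these schedules is of order
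$$\min\Big\{\frac{\beta\sqrt\Gamma}{n},\ \sqrt{\frac\Gamma n},\ 1\Big\}$$
whenever $\beta$ exceeds a universal constant and $\Gamma\le e^{c\beta}$. For completely arbitrary schedules we prove the weaker bound $O(\beta\Gamma/n)$. Thus every monotone cooling schedule generalizes at rate $1/n$, with a constant polynomial in the final inverse temperature. Repeated reheating, in contrast, can produce a constant gap even when the inverse temperature never exceeds $O(\log n)$.

## 1 Introduction

Noisy gradient methods are rarely run at one noise level. Simulated annealing lowers the temperature gradually to escape poor local minima [Kirkpatrick et al., 1983; Geman and Hwang, 1986]. Cyclical methods alternate between exploration and refinement to visit several minima [Zhang et al., 2020]. On non-convex losses these procedures can run for a very long time without approaching equilibrium.

Generalization is well understood at equilibrium. For a loss in $[0,1]$, replacing one of $n$ examples changes the Gibbs distribution at inverse temperature $\beta$ by $O(\beta/n)$ [McSherry and Talwar, 2007]. Away from equilibrium, known $1/n$ bounds grow with the running time [Mou et al., 2018; Negrea et al., 2019] or exponentially with $\beta$ [Li et al., 2020]. Harel et al. [2025] removed both dependencies, obtaining the slower rate $\sqrt{\beta/n}$ for time-invariant dynamics. These results leave open whether annealing is stable uniformly in time, and which property of a schedule determines how much it can overfit.

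**Stability of Annealing.** We show that the relevant property is the total cooling $\Gamma$. A monotone schedule has $\Gamma=\beta$, and a schedule that cools from infinite temperature $R$ times has $\Gamma=R\beta$. Total cooling bounds the entropy that the dynamics can produce, and we prove that entropy production controls the influence of each training example.

**Reheating and Overfitting.** A hot phase might be expected to erase what the model has learned. We show that it can erase some coordinates while leaving others intact. One reheated run on a bounded loss can therefore simulate many independent runs and retain all of their outputs.

The paper makes three contributions:

- **A sharp stability bound.** Schedules with $k$ monotone convex or concave pieces have stability $O(\beta\sqrt{\Gamma+k}/n)$ (Theorem 1).
- **A bound for every schedule.** With no regularity assumption, the stability is $O(\beta\Gamma/n)$ (Theorem 2).
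- **Why reheating leads to overfitting.** We prove a matching lower bound in $\beta$, $\Gamma$ and $n$ (Theorem 4). It shows that no bound of the form $\mathrm{poly}(\beta)/n^{c}$ can hold for non-monotone schedules.

## 2 Background

**Learning problem.** A sample $S=(z_1,\dots,z_n)$ is drawn i.i.d. from $\mathcal D$. The training loss is $L_S(\theta)=\frac1n\sum_i\ell(\theta,z_i)$, where $\theta\in\mathbb R^d$ and $\ell\in[0,1]$. We assume that $\ell(\cdot,z)$ is smooth with bounded gradient, but no derivative bound enters any result. As in Li et al. [2020] and Harel et al. [2025], performance is measured by an evaluation loss $f\in[0,1]$ that may differ from $\ell$. The generalization gap of an output $\theta$ is
$$\mathrm{gen}=\mathbb E\Big[\mathbb E_{z\sim\mathcal D}f(\theta,z)-\frac1n\sum_{i=1}^n f(\theta,z_i)\Big].$$

**Annealed Langevin dynamics.** Given a schedule $(\beta_t)_{0\le t\le T}$, the algorithm outputs $\theta_T$, where
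$$d\theta_t=-\big(\theta_t+\beta_t\nabla L_S(\theta_t)\big)\,dt+\sqrt2\,dB_t,\qquad \theta_0\sim\mathcal N(0,I_d).\tag{2.1}$$
For positive $\beta_t$, a change of time turns this into gradient flow with temperature and weight decay $1/\beta_t$. We write $p_T^S$ for the law of $\theta_T$.

**Schedules.** The *total cooling* of a schedule is $\beta_0$ plus the positive variation of $t\mapsto\beta_t$. For $1\le\beta\le\Gamma$, a *$(\beta,\Gamma)$-schedule* takes values in $[0,\beta]$ and has total cooling at most $\Gamma$.

A schedule is *$k$-regular* if $[0,T]$ splits into at most $k$ intervals, inside each of which $\beta_t$ is monotone and either convex or concave. Jumps between intervals are allowed, and their lengths are unrestricted. Logarithmic, power-law and geometric cooling are $1$-regular. A cosine schedule needs four pieces per cycle.

**Stability.** Define
$$\mathrm{stab}=\sup_{S,S'}\mathrm{TV}(p_T^S,p_T^{S'}),$$
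where $S$ and $S'$ differ in one example. Exchanging a training example with a test example gives $|\mathrm{gen}|\le\mathrm{stab}$ [Bousquet and Elisseeff, 2002].

**Generalization of Langevin Dynamics.** For $G$-Lipschitz losses, the pathwise arguments of Mou et al. [2018] and Negrea et al. [2019] give a bound of order $\frac Gn(\int_0^T\beta_t^2dt)^{1/2}$ in our normalization. At a fixed temperature, Li et al. [2020] obtain a time-uniform $1/n$ bound containing the factor $Ge^{4\beta}$. The time-uniform bounds of Farghly and Rebeschini [2021] and Futami and Fujisawa [2023] are also exponential in $\beta$. Suzuki [2022] treats simulated annealing through Rademacher complexity and obtains the rate $\sqrt{\log n/n}$, with a constant that depends on the model. The closest work is Harel et al. [2025], whose dimension-free bound follows from the second law of thermodynamics for time-invariant Markov processes.

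**Response and Dissipation.** Bounding a response by entropy production and variance is the idea behind thermodynamic uncertainty relations [Dechant and Sasa, 2020; Koyuk and Seifert, 2020]. It handles the second term of (3.2) below. Most of our proof concerns the first term.

Throughout, $c$ and $C$ are positive universal constants that may change between occurrences.

## 3 Stability of Simulated Annealing

This section gives the upper bounds. All proofs are in Appendix B.

### 3.1 A Sharp Bound for Regular Schedules

Pathwise arguments bound the information in the whole trajectory, which can grow without limit. The information in the final iterate is limited by the schedule.

**Theorem 1 (Stability of Regular Schedules).** *For every $k$-regular $(\beta,\Gamma)$-schedule,*
$$\mathrm{stab}\le \frac{C\beta\sqrt{\Gamma+k}}{n}.\tag{3.1}$$

In particular, logarithmic, power-law and geometric cooling have stability $O(\beta^{3/2}/n)$, however fast they run and whenever they stop.

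To describe the proof, let $w=L_{S'}-L_S$, let $p_t$ be the density of $\theta_t$, and let $g_t(x)$ be the conditional mean of a terminal test function given $\theta_t=x$. After an integration by parts, the first-order response to $w$ is
$$\int_0^T\beta_t\int p_t\,w\,\big(-\partial_tg_t+b_t\cdot\nabla g_t\big)\,dx\,dt,\tag{3.2}$$
where $\int p_t|b_t|^2$ is the rate of entropy production. Cauchy–Schwarz bounds the second term. The first contains $\partial_tg_t$, which the usual energy estimates do not control.

We remove this time derivative with two auxiliary equations, one solved forward and one backward, on each stage in which $\beta_t$ moves by at most one. Adding the resulting bounds directly would cost the number of stages. We obtain its square root by conditioning on a noisy observation of $g_t$ at the start of each stage, which adds at most $\frac12\log2$ to that stage's entropy production.

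### 3.2 Bounds for Arbitrary Schedules

Theorem 1 weakens when a schedule has many pieces. The next result shows that irregularity costs at most a further factor $\sqrt\Gamma$.

**Theorem 2 (Stability of Every Schedule).** *For every $(\beta,\Gamma)$-schedule, $\mathrm{stab}\le C\beta\Gamma/n$. In particular, every nondecreasing schedule bounded by $\beta$ has $\mathrm{stab}\le C\beta^2/n$.*

When $\beta$ exceeds $\sqrt n$, an information bound is better than either stability bound. It is a direct extension of the argument of Harel et al. [2025].

**Proposition 3 (Information Bound).** *For every $(\beta,\Gamma)$-schedule, $|\mathrm{gen}|\le\sqrt{\Gamma/(2n)}$.*

## 4 Reheating and a Matching Lower Bound

### 4.1 Why Reheating Leads to Overfitting

The bounds above grow with every reheating. We now show that this growth occurs.

**Theorem 4 (The Cost of Reheating).** *There are universal $c,\beta_*>0$ such that the following holds for all $n\ge1$, $\beta\ge\beta_*$ and $\beta\le\Gamma\le e^{c\beta}$. Each of the inequalities*
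$$\mathrm{gen}\ge c\min\Big\{\frac{\beta\sqrt\Gamma}{n},\sqrt{\frac\Gamma n},1\Big\},\qquad \mathrm{stab}\ge c\min\Big\{\frac{\beta\sqrt\Gamma}{n},1\Big\}$$
*holds for some learning problem and some $(\beta,\Gamma)$-schedule that takes only the values $0$ and $\beta$ and has at most $2\Gamma/\beta$ pieces.*

In the construction, one cold phase drives order $\beta$ coordinates across thin barriers whose heights depend on the data. Each coordinate records one noisy bit. Different blocks of coordinates move on different time scales, so a short hot phase resets the unused blocks and preserves the used ones. Selector coordinates activate one block at a time, which keeps the loss bounded.

### 4.2 The Worst-Case Generalization Gap

Combining Theorem 1, Proposition 3 and Theorem 4 gives the characterization.

**Corollary 5 (Generalization Limit of Annealing).** *For $\beta\ge\beta_*$ and $\beta\le\Gamma\le e^{c\beta}$, the supremum of $|\mathrm{gen}|$ over all learning problems and all $\lceil\Gamma\rceil$-regular $(\beta,\Gamma)$-schedules is*
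$$\Theta\Big(\min\Big\{\frac{\beta\sqrt\Gamma}{n},\sqrt{\frac\Gamma n},1\Big\}\Big).$$

For example, take $\beta=C\log n$. Every monotone cooling schedule then has gap $O(\log^2n/n)$ by Theorem 2. A reheating schedule with the same $\beta$ and with $\Gamma=n^2$ can have a constant gap.

## 5 Final Discussion

**Conclusion.** The largest inverse temperature and the total cooling determine the worst-case generalization gap of regular annealing schedules. The first sets the influence of one example on the potential. The second limits how many times that influence can be recorded.

**Implications and Future Work.** Slowing a schedule down leaves our guarantees unchanged, whereas $R$ full cooling cycles multiply the worst-case gap by order $\sqrt R$, until it saturates. It would be useful to identify step sizes for which the same conclusions hold after discretization.

**Limitations.** Our results concern continuous time and bounded losses. For schedules with far more than $\Gamma$ pieces, we do not know whether the factor $\Gamma$ in Theorem 2 can be replaced by $\sqrt\Gamma$. The lower bound is a worst case over schedules and problems. It uses phases of very different lengths and an evaluation loss different from the training loss, and it requires $\Gamma\le e^{c\beta}$.

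---

# Supplementary Material

## A Preliminaries and Notation

**Reduction to a torus.** Multiply $\ell$ by a smooth cutoff equal to one on a large ball. On a torus containing its support, choose a smooth $U$ with $\int e^{-U}=1$ that equals $|\theta|^2/2$ up to a constant on the ball and puts vanishing mass outside it. The new dynamics can be coupled with (2.1) until the exit from the ball. The probability of exit before time $T$ tends to zero as the ball grows, so the output laws converge in total variation. Relative entropy is lower semicontinuous. It therefore suffices to prove the upper bounds on a flat torus, with initial density $e^{-U}$ and
$$V_t=U+\beta_tL,\qquad 0\le L\le1,\qquad \mathcal L_t=\Delta-\nabla V_t\cdot\nabla .$$
We write $X_t$ for this diffusion. By Girsanov's theorem, its output law is continuous in the schedule with respect to $L^2(dt)$.

**Notation.** A dot denotes a time derivative. Double integrals are over space and time.

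| Symbol | Meaning |
|---|---|
| $p$ | a positive smooth solution of $\partial_tp=\mathcal L^*p$ |
| $g$ | a smooth solution of $(\partial_t+\mathcal L)g=0$ |
| $b$ | $\nabla\log p+\nabla V$, so that $\partial_tp=\operatorname{div}(pb)$ |
| $\lVert h\rVert_t$ | the norm of $h$ in $L^2(p_t)$ |
| $E_I$ | entropy production, $\int_I\int p\lvert b\rvert^2$ |
| $A_I$ | $\int_I\int p\lvert\nabla g\rvert^2$ |

**Basic identities.** For smooth $h$ and $Y$, integration by parts gives
$$\int p\,h\,\mathcal LY=-\int p\,(\nabla h+hb)\cdot\nabla Y,\tag{A.1}$$
$$\frac d{dt}\int p(\log p+V)=-\int p|b|^2+\int p\dot V,\tag{A.2}$$
$$\frac d{dt}\int pY^2=2\int p|\nabla Y|^2+2\int pY(\partial_t+\mathcal L)Y.\tag{A.3}$$

## B Theoretical Results and Proofs

### B.1 Proofs for Section 3

**Lemma 6 (Two Budgets).** *If $p_0=e^{-U}$ and $0\le g_T\le1$, then*
$$E_{[0,T]}+\mathrm{KL}(p_T\|e^{-U})\le\Gamma,\qquad A_{[0,T]}\le\tfrac12 .$$

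*Proof.* The quantity differentiated in (A.2) is $\mathrm{KL}(p_t\|e^{-U})+\beta_t\int p_tL$. It starts at no more than $\beta_0$. Since $0\le L\le1$, a change of $\beta_t$, continuous or not, contributes at most its positive part. This gives the first bound. The second is (A.3) with $Y=g$. ∎

**Proof of Proposition 3.** Lemma 6 gives $I(S;\theta_T)\le\Gamma$. For losses in $[0,1]$, Xu and Raginsky [2017] prove $|\mathrm{gen}|\le\sqrt{I(S;\theta_T)/(2n)}$. ∎

**Lemma 7 (Forced Equations).** *Let $p$ have mass $\mu$ on the time interval $[0,\tau]$.*

*(a) If $\partial_t(pm)=\mathcal L^*(pm)+p\sigma$ and $m_0=0$, then*
$$\|m_t\|_\infty\le\int_0^t\|\sigma_s\|_\infty ds,\qquad \iint p|\nabla m|^2\le\mu\Big(\int_0^\tau\|\sigma_s\|_\infty ds\Big)^2 .$$

*(b) If $(\partial_t+\mathcal L)y=-\sigma$ and $y_\tau=0$, then*
$$\|y_t\|_t\le\int_t^\tau\|\sigma_s\|_s\,ds,\qquad \iint p|\nabla y|^2\le\Big(\int_0^\tau\|\sigma_s\|_s\,ds\Big)^2 .$$

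*Proof.* In (a), the equation is $\partial_tm=\mathcal Lm+2b\cdot\nabla m+\sigma$. The maximum principle gives the first bound. The second follows by integrating
$$\frac d{dt}\int pm^2=-2\int p|\nabla m|^2+2\int pm\sigma .$$
In (b), (A.3) gives $-\frac d{dt}\|y_t\|_t^2\le2\|y_t\|_t\|\sigma_t\|_t$ and $\iint p|\nabla y|^2\le\iint py\sigma$. ∎

Call an interval a *stage* if $\beta_t$ is smooth and monotone on it, is convex or concave, and changes by at most one. Translate it to $I=[0,\tau]$ and put $d_t=\min\{t,\tau-t\}$. Then
$$\frac{t(\tau-t)}\tau\le d_t,\qquad \int_I|\dot\beta_t|\le1,\qquad d_t|\dot\beta_t|\le1,\qquad \int_Id_t|\ddot\beta_t|\le1.\tag{B.1}$$
The third inequality holds because $|\dot\beta_t|$ is monotone. For the fourth, $\ddot\beta_t$ has one sign, and we integrate by parts.

Fix a smooth $w$ with $\|w\|_\infty\le\varepsilon$, and define the response
$$\mathcal R_I(p,g)=-\int_I\beta_t\int p\,\nabla w\cdot\nabla g .$$

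**Lemma 8 (One Stage).** *If $I=[0,\tau]$ is a stage and $p$ has mass $\mu$, then*
$$|\mathcal R_I(p,g)|\le C\beta\varepsilon\sqrt{\mu+E_I}\;\|g_\tau\|_\tau .$$

*Proof.* Put $G=\|g_\tau\|_\tau$, $N=\mathcal Lg=-\partial_tg$ and $\varphi=\beta_tw/(\beta\varepsilon)$. Then $|\varphi|\le1$, both $|\dot\varphi|$ and $|\dot V|$ are at most $|\dot\beta_t|$, and $|\ddot V|\le|\ddot\beta_t|$. By (A.3), $\|g_t\|_t\le G$ and $A_I\le G^2$. By (A.1),
$$\frac{\mathcal R_I}{\beta\varepsilon}=\iint p\varphi N+\iint p\varphi\,b\cdot\nabla g .$$
The last term is at most $\sqrt{E_I}\,G$ in absolute value. We split the other term at $\tau/2$.

**1. The first half.** Let $m$ solve
$$\partial_t(pm)=\mathcal L^*(pm)+p(\varphi_1-\dot Vm),\qquad m_0=0,\qquad \varphi_1=\frac{\varphi\,\mathbf 1_{t\le\tau/2}}{\tau-t}.$$
Lemma 7(a) and Gronwall's inequality give $\|m_t\|_\infty\le2et/\tau$.

Differentiating $N=\mathcal Lg$ gives $(\partial_t+\mathcal L)N=-\nabla\dot V\cdot\nabla g$. Hence
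$$\begin{aligned}\frac d{dt}\int pmN&=\int p(\varphi_1-\dot Vm)N-\int pm\,\nabla\dot V\cdot\nabla g\\&=\int p\varphi_1N+\int p\dot V(\nabla m+mb)\cdot\nabla g .\end{aligned}$$
The second equality is (A.1) with $h=m\dot V$, and it eliminates $\nabla\dot V$.

The function $(\tau-t)\int pmN$ vanishes at both endpoints. Integrating its derivative and using (A.1) with $h=m$ yields
$$\int_0^{\tau/2}\!\!\int p\varphi N=-\iint p\,\big(1+(\tau-t)\dot V\big)(\nabla m+mb)\cdot\nabla g .\tag{B.2}$$

Set $\kappa_t=1+(\tau-t)|\dot\beta_t|$. By (B.1), $\|\kappa_tm_t\|_\infty\le4e$. The function $\kappa m$ satisfies Lemma 7(a) with source $\sigma=\kappa\varphi_1-\kappa\dot Vm+\dot\kappa m$, and
$$\|\sigma_t\|_\infty\le C\big(\tau^{-1}+|\dot\beta_t|+d_t|\ddot\beta_t|\big).$$
The right side has integral at most $C$, so $\iint p|\nabla(\kappa m)|^2\le C\mu$. By Cauchy–Schwarz, (B.2) is at most $C(\sqrt\mu+\sqrt{E_I})G$ in absolute value.

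**2. The second half.** Put $r=\partial_tp+\dot Vp$. Integration by parts in time gives
$$\int_{\tau/2}^\tau\!\int p\varphi N=-\Big[\int p\varphi g\Big]_{\tau/2}^\tau+\int_{\tau/2}^\tau\!\int p(\dot\varphi-\varphi\dot V)g+\int_{\tau/2}^\tau\!\int r\varphi g .$$
The first two terms total at most $4\sqrt\mu\,G$ in absolute value.

For the third, note that $r=e^{-V}\partial_t(pe^V)$. Differentiating $\partial_tp=\operatorname{div}(e^{-V}\nabla(pe^V))$ in time gives
$$\partial_tr=\mathcal L^*r-\operatorname{div}(\dot Vpb)+\dot Vr+(\ddot V-\dot V^2)p .\tag{B.3}$$
Let $y$ solve
$$(\partial_t+\mathcal L+\dot V)y=-\frac{\varphi g\,\mathbf 1_{t\ge\tau/2}}t,\qquad y_\tau=0 .$$
Lemma 7(b) and Gronwall's inequality give $\|y_t\|_t\le2eG(\tau-t)/\tau$.

The function $t\int ry$ vanishes at both endpoints. Integrate its derivative, using (B.3) and $\int ry=-\int p\,b\cdot\nabla y+\int p\dot Vy$. This gives
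$$\int_{\tau/2}^\tau\!\int r\varphi g=-\iint p(1-t\dot V)\,b\cdot\nabla y+\iint p\,(\dot V+t\ddot V-t\dot V^2)\,y .\tag{B.4}$$
By (B.1), the last term is at most
$$C\sqrt\mu\,G\int_I\big(|\dot\beta_t|+d_t|\ddot\beta_t|+d_t\dot\beta_t^2\big)\,dt\le C\sqrt\mu\,G$$
in absolute value.

Now set $\tilde\kappa_t=1+t|\dot\beta_t|$. Then $\|\tilde\kappa_ty_t\|_t\le4eG$, and $\tilde\kappa y$ satisfies Lemma 7(b) with a source of norm at most $CG(\tau^{-1}+|\dot\beta_t|+d_t|\ddot\beta_t|)$. Thus $\iint p|\nabla(\tilde\kappa y)|^2\le CG^2$, and the first term of (B.4) is at most $C\sqrt{E_I}\,G$ in absolute value. ∎

The next lemma replaces $\|g_\tau\|_\tau$ by a quantity whose square is additive over stages.

**Lemma 9 (Localization).** *If $I=[0,\tau]$ is a stage and $p$ has mass one, then*
$$|\mathcal R_I(p,g)|\le C\beta\varepsilon\sqrt{(1+E_I)A_I}.$$

*Proof.* Since $g_t(X_t)$ is a martingale, (A.3) gives
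$$s^2:=\mathbb E\big(g_\tau(X_\tau)-g_0(X_0)\big)^2=2A_I .$$
If $s=0$, the response is zero. Otherwise let $\xi=g_0(X_0)+sZ$, where $Z$ is an independent standard Gaussian. Let $p_t^\xi(x)$ be the joint density of $(\xi,X_t)$. For each $\xi$ it is a positive solution of the forward equation. Write $\mu^\xi$ and $E_I^\xi$ for its mass and entropy production.

Let $H$ denote differential entropy. Then
$$\int\!\!\int p_t^\xi(\log p_t^\xi+V_t)\,dx\,d\xi=\int p_t(\log p_t+V_t)\,dx-H(\xi\mid X_t).$$
The last term of (A.2) is linear in $p$. Applying (A.2) to $p^\xi$ and to $p$ therefore gives
$$\int E_I^\xi\,d\xi=E_I+H(\xi\mid X_\tau)-H(\xi\mid X_0).$$
We have $H(\xi\mid X_0)=\frac12\log(2\pi es^2)$. Since $\mathbb E(g_\tau(X_\tau)-\xi)^2=2s^2$, we also have $H(\xi\mid X_\tau)\le\frac12\log(4\pi es^2)$. Thus $\int E_I^\xi\,d\xi\le E_I+\frac12\log2$.

The response is linear in $p$ and is unchanged when a constant is subtracted from $g$. By Lemma 8 and Cauchy–Schwarz,
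$$|\mathcal R_I(p,g)|=\Big|\int\mathcal R_I(p^\xi,g-\xi)\,d\xi\Big|\le C\beta\varepsilon\Big(\int(\mu^\xi+E_I^\xi)\,d\xi\Big)^{1/2}\sqrt2\,s .$$
Since $\int\mu^\xi d\xi=1$, the claim follows. ∎

**Proof of Theorem 1.** We prove that any two smooth losses $L_0,L_1$ with values in $[0,1]$ and $\|L_1-L_0\|_\infty\le\varepsilon$ have output laws satisfying
$$\mathrm{TV}\le C\beta\varepsilon\sqrt{\Gamma+k}.\tag{B.5}$$
The theorem is the case $\varepsilon=1/n$.

Bernstein polynomials preserve monotonicity, convexity and endpoint values, so we may assume that each piece of the schedule is smooth. The total variation of the schedule is at most $2\Gamma$. Hence $[0,T]$ splits into at most $k+2\Gamma$ stages.

Let $w=L_1-L_0$, and fix a smooth test function $g_T$ with values in $[0,1]$. Let $F(\lambda)=\mathbb E\,g_T(X_T)$ under the loss $L_0+\lambda w$. For $\lambda\in[0,1]$, Duhamel's formula gives $F'(\lambda)=\sum_I\mathcal R_I(p,g)$, where $p$ and $g$ correspond to that loss. Lemmas 9 and 6 give
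$$|F'(\lambda)|\le C\beta\varepsilon\Big(\sum_I(1+E_I)\Big)^{1/2}\Big(\sum_IA_I\Big)^{1/2}\le C\beta\varepsilon\sqrt{k+3\Gamma}.$$
Integrate over $\lambda$ and take the supremum over $g_T$. ∎

**Proof of Theorem 2.** We allow complex potentials and use the equivalent-norm method for nonautonomous evolutions [Kato, 1970].

**1. A uniform semigroup bound.** Let $V$ be smooth with $\|\operatorname{Im}V\|_\infty\le1/4$. Write $\mathcal L_V=\Delta-\nabla V\cdot\nabla$, and let $\|\cdot\|_V$ be the norm of $L^2(e^{-\operatorname{Re}V})$. As a first-order perturbation of $\Delta$, this operator has compact resolvent and generates an analytic semigroup that depends holomorphically on $V$.

If $(\zeta-\mathcal L_V)h=j$, then
$$\zeta\int e^{-V}|h|^2+\int e^{-V}|\nabla h|^2=\int e^{-V}j\bar h .$$
For $|\arg\zeta|\le3\pi/4$, the arguments of the two terms on the left differ by at most $3\pi/4+1/2<\pi$. Hence $|\zeta|\|h\|_V\le C\|j\|_V$. The contour formula for the semigroup now gives $\sup_{t\ge0}\|e^{t\mathcal L_V}\|_V\le C$.

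**2. Equivalent norms.** For $\|\operatorname{Im}V\|_\infty\le1/8$, define
$$[h]_V=\sup_{t\ge0}\|e^{t\mathcal L_V}h\|_V .$$
This norm dominates $\|\cdot\|_V$, and $e^{t\mathcal L_V}$ is a contraction for it.

Apply Step 1 and Cauchy's estimate on the complex line through $V$ and $V'$. For $\|V'-V\|_\infty\le1/16$, this gives $\|e^{t\mathcal L_{V'}}-e^{t\mathcal L_V}\|_V\le C\|V'-V\|_\infty$, uniformly in $t$. Consequently
$$[h]_{V'}\le e^{C\|V'-V\|_\infty}[h]_V .\tag{B.6}$$
By subdividing the segment, (B.6) holds for all $V,V'$ with imaginary parts bounded by $1/8$.

**3. Interpolation.** By approximation, assume the schedule takes successive constant values $\beta_1,\dots,\beta_J$ for times $\tau_1,\dots,\tau_J$. Let $w=L_{S'}-L_S$, and let $L$ be any convex combination of $L_S$ and $L_{S'}$. For $|\lambda|\le\rho:=n/(8\beta)$ and $0\le g_T\le 1$, put
$$V_i=U+\beta_i(L+\lambda w),\qquad F(\lambda)=\int e^{-U}\,e^{\tau_1\mathcal L_{V_1}}\cdots e^{\tau_J\mathcal L_{V_J}}g_T .$$
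The sup-norm increments of the sequence $U,V_J,\dots,V_1,U$ sum to at most $4\Gamma$, and $[g_T]_U\le1$. Thus (B.6) gives $|F|\le e^{C\Gamma}$ on the disc.

For real $\lambda$, $F$ is an expectation of $g_T$, so $|F|\le1$. The two-constants theorem on each half-disc gives $\log|F(\lambda)|\le C\Gamma|\operatorname{Im}\lambda|/\rho$ for $|\lambda|\le\rho/2$. Cauchy's estimate on the circle of radius $\rho/(2\Gamma)$ then gives $|F'(0)|\le C\Gamma/\rho$. Integrating along the segment from $L_S$ to $L_{S'}$ proves the theorem. ∎

### B.2 Proofs for Section 4

We work on tori with a uniform initial law, and transfer the construction to (2.1) at the end. A *run* of a potential means Langevin dynamics for that fixed potential, started from the uniform law.

We use three standard estimates. For a fixed potential with weight $\pi=e^{-V}$, let $u_t=p_t/\pi$ and $\mathcal E(h)=\int\pi|\nabla h|^2$. Then
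$$u_t\le\sup u_0,\qquad t\,\mathcal E(u_t)\le\|u_0\|_{L^2(\pi)}^2,\qquad \Big|\int h\,(p_t-p_0)\Big|\le\sqrt{t\,\mathcal E(h)}\;\|u_0\|_{L^2(\pi)}.\tag{B.7}$$
The first is the maximum principle. The others follow from $\int_0^t\mathcal E(u_s)ds\le\|u_0\|^2_{L^2(\pi)}$, the monotonicity of $\mathcal E(u_s)$, and Cauchy–Schwarz.

Let $K$ be a large integer and $\delta=e^{-K}$. Fix a smooth even bump $\psi_0$ with values in $[0,1]$, equal to one on $[-\frac12,\frac12]$ and supported in $[-1,1]$. On $\mathbb R/2\pi\mathbb Z$, put $\psi(x)=\psi_0(\operatorname{dist}(x,\pi\mathbb Z)/\delta)$ and $\sigma(x)=\operatorname{sign}\sin x$.

**Lemma 10 (A Thin Barrier Records a Bit).** *There are universal $t_0,a_0>0$ such that the following holds for large $K$. Let $X_t$ be a run of $v_y=-\sin x+y\psi(x)$ with $y\ge0$, and put $m(y)=\mathbb E\,\sigma(X_{t_0})$.*

*(a) $\mathbb P(\psi(X_t)>0)\le C\delta$ for all $t$.*

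*(b) If $y\le K+2$, then $m(y)\ge1/4$.*

*(c) If $y\ge K+a_0$, then $|m(y)|\le1/8$.*

*Proof.* (a) The initial mass on the barriers is $O(\delta)$. The remaining mass has $u_0\le C$, so by (B.7) its density stays below $Ce^{-v_y}\le Ce$.

(b) Both $\int e^{v_y}$ and $\int e^{-v_y}$ are bounded by universal constants. Hence the initial $\chi^2$-divergence from equilibrium is bounded. So is the Poincaré constant, because $(\operatorname{osc}h)^2\le\mathcal E(h)\int e^{v_y}$. The equilibrium mean of $\sigma$ is
$$\frac{\int\sigma e^{\sin x}}{\int e^{\sin x}}+O(\delta)\ge\frac4{2\pi\cosh1}-O(\delta)>0.4 .$$
A large universal $t_0$ therefore suffices.

(c) Let $h$ equal $\sigma$ at distance at least $\delta/2$ from $\pi\mathbb Z$, and interpolate linearly elsewhere. Its uniform mean is zero, and $\mathcal E(h)\le Ce^{-y}/\delta\le Ce^{-a_0}$. Apply (B.7) to the mass that starts off the barriers, and use (a). This gives $|m(y)|\le C\sqrt{t_0e^{-a_0}}+C\delta$. Choose $a_0$ large. ∎

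We next combine $K$ such coordinates into a potential of size $O(K)$. Let $\omega$ be smooth with values in $[0,1]$, equal to one on $(-\infty,2]$ and to zero on $[3,\infty)$. For $y\in[0,3K]^K$, set
$$\Phi_y(x)=-\sum_{i=1}^K\sin x_i+\omega\Big(\sum_{i=1}^K\psi(x_i)\Big)\sum_{i=1}^Ky_i\psi(x_i).$$
This potential is affine in $y$ and satisfies $|\Phi_y|\le10K$.

Its gradient agrees with that of $\sum_iv_{y_i}(x_i)$ unless at least three coordinates lie on barriers. Under the product dynamics, that event has probability at most $(CK\delta)^3$ at each time, by Lemma 10(a). The squared difference of the gradients is at most $K^C\delta^{-2}$. Girsanov's theorem bounds the relative entropy by $K^C\delta$. By Pinsker's inequality, for large $K$, at time $t_0$,
$$\mathrm{TV}\big(\text{run of }\Phi_y,\ \text{independent runs of }v_{y_1},\dots,v_{y_K}\big)\le e^{-K/3}.\tag{B.8}$$

Now let $\Psi$ be a smooth potential on a product of $J$ tori, each with normalized volume. Its *sequential sampler* with times $t_1,\dots,t_J>0$ generates the blocks $x^1,\dots,x^J$ in order. Given $x^{<j}$, it obtains $x^j$ from a run of duration $t_j$ of the effective potential
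$$x^j\longmapsto-\log\int e^{-\Psi}\,dx^{>j}.$$

**Lemma 11 (Reheating Implements Sequential Sampling).** *Consider Langevin dynamics that alternates $J$ cold phases, with potential $\Psi$, and $J-1$ hot phases, with potential $0$. Suitable scalings of the blocks and lengths of the phases make its output arbitrarily close in total variation to that of the sequential sampler. One choice works for any finite family of potentials.*

*Proof.* Rescaling a block multiplies its part of the generator by a speed of our choice. We show by induction on $J$ that the sequential law is an iterated limit of constructions that do not depend on $\Psi$. The case $J=1$ is immediate.

Take the construction for the last $J-1$ blocks and speed it up by a factor $\Lambda$. Give the first block speed one, and perform the following steps.

1. Run cold for time $t_1$. As $\Lambda\to\infty$, the Dirichlet forms increase to their restriction to functions of $x^1$. For an increasing family of closed forms, the semigroups converge strongly to the limit semigroup composed with the projection onto the closure of its domain [Simon, 1978]. Thus the law of $x^1$ converges to a run of its effective potential.
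2. Run hot for time $\Lambda^{-1/2}$. This heat operator converges strongly to averaging over $x^{>1}$.
3. Run the accelerated schedule of the remaining blocks. In its own time units, the first block has speed $1/\Lambda$. By Duhamel's formula on smooth initial data, this evolution converges strongly to the one with $x^1$ frozen.

These operators are bounded on $L^2$ uniformly in $\Lambda$, so their composition converges. Apply the induction hypothesis for each $x^1$, and use dominated convergence. ∎

**Lemma 12 (Many Runs from One Bounded Potential).** *Let $Q$ be large, and let $\Phi_1,\dots,\Phi_R$ be smooth potentials on tori with $|\Phi_j|\le Q$. There is a smooth $\Psi$ on $2R-1$ blocks $(x^1,s^1,\dots,s^{R-1},x^R)$ with the following properties.*

- *It is affine in $(\Phi_1,\dots,\Phi_R)$ and satisfies $|\Psi|\le17Q$.*
- *Under its sequential sampler, with times depending only on $t_0$ and $Q$, the law of $(x^1,\dots,x^R)$ is within $CRe^{-Q}$ in total variation of independent runs of $\Phi_1,\dots,\Phi_R$ of duration $t_0$.*

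*Proof.* Put $\eta=e^{-4Q}$. Each selector $s^j$ lies on a circle of length one, divided in cyclic order as follows.

| Arc | well | wall | plateau | door | wall |
|---|---|---|---|---|---|
| Length | $\eta$ | $\eta$ | $1-4\eta$ | $\eta$ | $\eta$ |
| $e^{-B}$ | $\eta^{-1}$ | $\eta^4$ | $\eta^2$ | $\eta^2$ | $\eta^4$ |
| $\chi$ | $0$ | $0$ | $0$ | $1$ | $0$ |

Smooth $B$ and $\chi$ on an exceptional set of measure at most $\eta^{20}$, without enlarging their ranges. Define $\Psi_R=\Phi_R(x^R)$ and
$$\Psi_j=(1-\chi(s^j))\big(\Phi_j(x^j)+B(s^j)\big)+\chi(s^j)\Psi_{j+1},\qquad \Psi=\Psi_1 .$$
The first property holds because $|B|\le16Q$.

Say that a selector *succeeds* if it ends in the non-exceptional part of the door. If the first $j-1$ selectors succeed, the remaining potential is exactly $\Psi_j$. We condition on this event. For $j=R$ there is nothing more to prove, so let $j<R$.

**1. The block $x^j$.** Put $Z_j=\int e^{-\Psi_j}$. Integrating out all variables after $x^j$ gives the weight
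$$c_Be^{-\Phi_j(x^j)}+\vartheta(x^j),\qquad \tfrac12\le c_B\le2,\qquad 0\le\vartheta\le\eta Z_{j+1}+\eta^{15}.$$
Backward induction gives $\frac12e^{-Q}\le Z_j\le4e^Q$. Up to an additive constant, the effective potential is therefore within $10e^{-2Q}$ of $\Phi_j$ in sup norm. Apply (B.5) with a constant schedule and $\beta=\Gamma=3Q$. The two runs of duration $t_0$ differ by at most $C\sqrt Q\,e^{-2Q}$ in total variation.

**2. The selector $s^j$.** Multiply its effective weight by $e^{\Phi_j(x^j)}$ and call the result $\pi$. Outside the exceptional set, $\pi=e^{-B}$ off the door and $\pi=e^{\Phi_j}Z_{j+1}\ge\frac12\sqrt\eta$ on the door. Everywhere, $\eta^5\le\pi\le\eta^{-5}$.

Run the selector for time $t=\eta^{-1/2}$. Discard the initial mass outside the non-exceptional plateau, which is at most $5\eta$. The remainder has $u_0\le\eta^{-2}$ and $\|u_0\|^2_{L^2(\pi)}\le\eta^{-2}$. We use (B.7) on each region.

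- The walls and the exceptional set carry mass at most $C\eta^3$, since $u_t\le\eta^{-2}$.
- Let $h$ be one on the well, zero on the plateau and door, and linear on the walls. Then $\mathcal E(h)\le3\eta^3$, so the well carries mass at most $\sqrt{3t\eta}\le C\eta^{1/4}$.
- The total mass is at most one, so $u_t\le4\eta^{-3/2}$ somewhere on the door. The integral of $1/\pi$ over the plateau and door is at most $2\eta^{-2}$. The oscillation of $u_t$ there is thus at most $(2\eta^{-2}\mathcal E(u_t))^{1/2}\le\sqrt{2/t}\,\eta^{-2}$. Hence the plateau carries mass at most $C\eta^{1/4}$.

The selector succeeds with probability at least $1-Ce^{-Q}$, uniformly in $x^j$. Coupling the blocks successively and adding the errors proves the lemma. ∎

**Proof of Theorem 4.** Set
$$K=\lfloor\beta/340\rfloor,\qquad Q=10K,\qquad R=\lfloor(\Gamma/\beta+1)/2\rfloor .$$
Then $(2R-1)\beta\le\Gamma$ and $RK\ge c\Gamma$. For a small enough constant in the hypothesis $\Gamma\le e^{c\beta}$, we also have $R\le e^{K/4}$. Let $q$ be the largest odd integer not exceeding $RK$. If one barrier coordinate is left over, fix its height at $K$ and ignore it.

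**1. The learning problem.** Examples are uniform on $\{-1,1\}^q$. Put
$$a=\min\Big\{\frac K2,\frac{\sqrt n}{20},\frac n{2\sqrt q}\Big\},\qquad \alpha=\frac an .$$
For a vector $y$ of barrier heights, let $\Psi_y$ be the potential of Lemma 12 built from the $R$ corresponding blocks $\Phi$. Given base heights $h\in[K,K+a_0+2]^q$, define
$$\ell(\cdot,z)=\frac{\Psi_{h+az}+17Q}{\beta}\in[0,1],\qquad f(x,z)=\mathbf 1\Big\{\sum_{i=1}^q\sigma(x_i)z_i>0\Big\}.$$
The evaluation loss is a majority vote, as in the boosting attack of Blum and Hardt [2015].

Since $\Psi_y$ is affine in $y$, we have $\beta L_S=\Psi_y+17Q$ with $y=h+\alpha\sum_{l=1}^nz_l$. Let $F(y,z)$ be the mean of $f(\cdot,z)$ under the sequential sampler. Let $F^\circ(y,z)$ be its mean under independent runs of the $v_{y_i}$. Lemma 12 and (B.8) give
$$\|F-F^\circ\|_\infty\le2Re^{-K/3}\le2e^{-K/12}.\tag{B.9}$$

**2. The gap for independent runs.** Draw the $h_i$ independently from a density $\varrho$ whose square root is a trapezoid. It rises on $[K,K+1]$ and falls on $[K+a_0+1,K+a_0+2]$. The maximum $\varrho_*$ of this density is a universal constant.

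Put $\bar m(v)=\int m(u+v)\varrho(u)\,du$ for $|v|\le K/2$. Then $\bar m'(v)=-\int m(u+v)\varrho'(u)\,du$. Thus $|\bar m'|\le2\varrho_*$ everywhere, and Lemma 10 gives $\bar m'(v)\le-\varrho_*/8$ for $|v|\le1$.

The variable $\zeta=\alpha\sum_{l\ge2}z_{l,i}$ has variance at most $1/400$, so $\mathbb P(|\zeta|>\frac12)\le\frac1{100}$. Since $\alpha\le\frac12$, the independent runs satisfy
$$\mathbb E[\sigma(X_i)z_{1,i}]=\frac12\int_{-\alpha}^{\alpha}\mathbb E\,\bar m'(\zeta+v)\,dv\le-\frac{\varrho_*\alpha}{10}.$$
These signs are i.i.d. over $i$.

For $q$ i.i.d. signs with mean $-\gamma$, the probability of a positive sum is
$$\frac12-\frac q{2^q}\binom{q-1}{(q-1)/2}\int_0^\gamma(1-v^2)^{(q-1)/2}\,dv .$$
As $\alpha\sqrt q\le\frac12$, this gives $\mathbb EF^\circ(y,z_1)\le\frac12-c\alpha\sqrt q$. Let $y'$ be the heights obtained by replacing $z_1$ with an independent example. Then $\mathbb EF^\circ(y',z_1)=\frac12$.

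**3. Transfer to the sequential sampler.** Condition on all the examples. The laws of $y$ and $y'$ are products of translates of $\varrho$, with shifts differing by at most $2\alpha$ in each coordinate. Since $\sqrt\varrho$ is Lipschitz with bounded support, their squared Hellinger distance is at most $Cq\alpha^2$. Their total variation distance is therefore at most $C\alpha\sqrt q$. By (B.9), for large $K$,
$$\mathbb E\big[F(y',z_1)-F(y,z_1)\big]\ge\big(c-Ce^{-K/12}\big)\alpha\sqrt q\ge\tfrac c2\,\alpha\sqrt q .\tag{B.10}$$
The left side is the generalization gap averaged over $h$. Fix an $h$ that attains at least the average. Our choice of $a$ gives
$$\alpha\sqrt q\ge c\min\{\beta\sqrt\Gamma/n,\ \sqrt{\Gamma/n},\ 1\}.$$

For the stability claim, allow the zero vector as an example, set $z_2=\dots=z_n=0$, and take $a=\min\{K/2,\ n/(2\sqrt q)\}$. Now $\zeta=0$, so (B.10) holds without the restriction $a\le\sqrt n/20$. Some $h$ and some neighboring samples therefore give output laws at distance at least $c\alpha\sqrt q\ge c\min\{\beta\sqrt\Gamma/n,1\}$.

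**4. Transfer to (2.1).** With $h$ fixed, there are finitely many samples. Lemma 11 approximates all their sequential samplers with one schedule. This schedule has total cooling $(2R-1)\beta\le\Gamma$ and $4R-3\le2\Gamma/\beta$ pieces.

Finally, lift $\ell$ and $f$ periodically to $\mathbb R^d$. Use $\ell(\theta/r,z)$ and $f(\theta/r,z)$ in (2.1), and multiply all phase lengths by $r^2$. The process $X_t=\theta_{r^2t}/r$ starts from $\mathcal N(0,r^{-2}I)$ and follows the periodic dynamics with an extra drift $-r^2X_t$.

As $r\to0$, its initial law modulo the periods tends to the uniform law in total variation. By Girsanov's theorem, removing the extra drift costs relative entropy $O(r^2)$. The output laws modulo the periods therefore converge to those on the torus, and both lower bounds hold for small enough $r$. ∎
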